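# The Bias of Sum of Squares Convex Regression in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sum of squares estimator for convex regression analyzed by Curmei and Hall. We ask how its level must grow with the number $n$ of features if it is to come within a small fixed relative $L^2$ error of every convex polynomial of degree $d$ on the cube. The fitted polynomial may have degree larger than $d$. For $d=3$, where recognizing convexity is already NP-hard, we show that level $O(\log n)$ suffices and that level $\Omega(\log n/\log\log n)$ is necessary. For $d=4$, a positive power of $n$ is necessary. For every $d\ge5$, the required level is exactly of order $n$, so the semidefinite program has exponential size. In this last case, sublinear levels bring no asymptotic gain: for any level $r=o(n)$, there are convex quintics, with Hessian between $I$ and $3I$, that the estimator approximates no better than a quadratic does, whatever the sample size. All lower bounds are unconditional.

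**Keywords:** Convex regression, sum of squares polynomials, sos-convexity, semidefinite programming, degree lower bounds

**AMS classification:** 90C23, 90C22, 62J02, 41A29

## 1 Introduction

Consider observations $(X_1,Y_1),\dots,(X_m,Y_m)$ with $Y_i=f(X_i)+\nu_i$. The feature vectors are independent and follow the uniform distribution $\mu$ on the box $B=[-1,1]^n$. The errors are i.i.d., independent of the features, centered and of finite variance. The unknown function $f$ is convex over $B$, and the estimator is required to be convex as well.

Least squares over convex polynomials is NP-hard from degree three on [1, 6]. Curmei and Hall [6] therefore minimize over polynomials whose convexity has an algebraic certificate. Recall that a polynomial matrix is a *sum of squares (sos) matrix* if it equals $V(x)^TV(x)$ for some polynomial matrix $V$. We write $H_g$ for the Hessian of $g$.

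**Definition 1** (Level $r$). Let $\mathcal Q_r$ be the cone of matrices

$$S_0(x)+\sum_{i=1}^n(1-x_i^2)S_i(x), \tag{1}$$

where $S_0,\dots,S_n$ are sos matrices of degree at most $2r$. Let $\mathcal S_r$ be the cone of polynomials $g$ with $H_g\in\mathcal Q_r$.

Members of $\mathcal S_r$ are convex over $B$ and have degree at most $2r+4$. The *sum of squares estimator* (SOSE) of level $r$ is

$$\tilde g_{m,r}\in\arg\min_{g\in\mathcal S_r}\ \sum_{i=1}^m (Y_i-g(X_i))^2. \tag{2}$$

In [6] the degree of $g$ is a further parameter. Capping it only shrinks the feasible set, so our lower bounds hold for every choice of it. Problem (2) is a semidefinite program with matrices of order $n\binom{n+r}{r}$, and its size is polynomial in $n$ only if $r$ stays bounded.

The consistency theory of [6] fixes $n$ and lets the degrees grow, while the experiments there suggest that very small levels are enough. This leaves open whether the relaxation escapes the hardness of the exact problem or converts it into statistical bias. The following quantity makes the question precise. We write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\operatorname{dist}$ for the inner product, norm and distance of $L^2(\mu)$, and set $\operatorname{sd}(f)=\|f-\mathbb Ef\|$.

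**Definition 2** (Required level). Let $r_d(n,\epsilon)$ be the least $r$ such that

$$\operatorname{dist}(f,\mathcal S_r)\le\epsilon\operatorname{sd}(f)$$

for every polynomial $f$ of degree at most $d$ that is convex over $[-1,1]^n$.

### 1.1 Literature Review

Three lines of work are close to ours.

The first concerns sos-convexity. It was used for fitting in [17] and studied in [12, 15]. Ahmadi and Parrilo [2] determined the dimensions and degrees in which it coincides with convexity, and Blekherman [4] proved that convex forms need not be sums of squares. These results concern exact membership. They cannot give a lower bound on bias, since in fixed dimension sos-convex polynomials are dense among those convex over a box, as the journal version of [6] shows.

The second concerns the degree of sos certificates; see [20] for a recent account. Grigoriev [11] and Schoenebeck [18] proved linear lower bounds for parity systems, and [13] extended them to general constraints. Such bounds say that one given polynomial has no certificate. We must exclude every polynomial in an $L^2$ neighborhood of $f$, including those that differ enormously from $f$ on sets of tiny measure. Our positive result for cubics shows how much this freedom can help. We use the functional of [11, 18] as a building block, in a way inspired by pseudo-calibration [3].

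The third concerns learning under product measures. Lipschitz functions are approximated to fixed accuracy by unconstrained polynomials whose degree does not depend on $n$. Ferreira Pinto et al. [8] used this to learn convex Lipschitz functions in Gaussian space from polynomially many samples. Lange et al. [14] study the cost of requiring the output to be Lipschitz. To our knowledge, no earlier lower bound shows that certifying convexity forces the level to grow with $n$ at a fixed $L^2$ accuracy.

### 1.2 Outline and Contributions

Section 2 states a classification of $r_d(n,\epsilon)$ based on $d$ and its consequence for the SOSE. Section 3 proves the upper bounds. Section 4 introduces the hard instances and two tools. Section 5 proves the lower bounds for $d=3,4$ by polynomial interpolation.

Section 6 contains the main argument, for $d\ge5$. We tilt the uniform distribution in the direction of a random quintic. We then show that, as far as sos proofs can tell, a tiny displacement of each coordinate undoes the tilt. This forces every member of $\mathcal S_r$ to be almost uncorrelated with the quintic.

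Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We use $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|_{\rm op}$ for the operator norm.

## 2 Classification of the Required Level Based on $d$

Convex quadratics belong to $\mathcal S_0$, so we consider $d\ge3$.

**Theorem 2.1.** *There is an absolute constant $\epsilon_0>0$ such that, for every $0<\epsilon<\epsilon_0$ and all large $n$,*

$$
\begin{aligned}
c\,\frac{\log n}{\log\log n}\ &\le\ r_3(n,\epsilon)\ \le\ \frac C\epsilon\log\frac n\epsilon,\\
c\,n^{1/100}\ &\le\ r_4(n,\epsilon)\ \le\ C_{4,\epsilon}\,n,\\
c\,n\ &\le\ r_d(n,\epsilon)\ \le\ C_{d,\epsilon}\,n\qquad(d\ge5).
\end{aligned}
$$

The last lower bound follows from a stronger statement.

**Theorem 2.2.** *For $1\le r\le cn$, there is a multilinear form $p$ of degree five such that $c\sqrt n\le\|p\|\le C\sqrt n$, $\|H_p(x)\|_{\rm op}\le1$ on $B$, and*

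$$|\langle g,p\rangle|\le C\,(r/n)^{1/300}\operatorname{sd}(g)\,\|p\|\qquad\text{for all }g\in\mathcal S_r. \tag{3}$$

*Consequently, $f=|x|^2+p$ satisfies $I\preceq H_f\preceq3I$ on $B$ and*

$$\operatorname{dist}(f,\mathcal S_r)\ge\big(1-C(r/n)^{1/300}\big)\,\big\|f-|x|^2\big\|. \tag{4}$$

Since $\operatorname{sd}(f)\le C\sqrt n$, taking $r$ to be a small multiple of $n$ in (4) gives the lower bound for $d\ge5$.

These distances are exactly the asymptotic error of the estimator.

**Proposition 2.3.** *For every data set, $\|\tilde g_{m,r}-f\|\ge\operatorname{dist}(f,\mathcal S_r)$. For fixed $n$, $r$ and polynomial $f$, equality holds almost surely in the limit $m\to\infty$.*

*Proof.* The inequality is immediate. The cone $\mathcal S_r$ is closed, because integrating the trace of (1) over $B$ bounds the Gram matrices of the $S_i$. After division by $m$, the objective of (2) is a quadratic function on a finite-dimensional space. Its coefficients converge almost surely to those of $\|g-f\|^2+\mathbb E\nu_1^2$. This limit is strictly convex, so the minimizers converge to the projection of $f$ onto $\mathcal S_r$. □

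*Remark 2.1.* The quintic of Theorem 2.2 has $O(n^5)$ coefficients, and unconstrained regression of degree five estimates it with no approximation bias. The same is true of exact convex regression of degree five. The exponential cost comes entirely from the certificate.

*Remark 2.2.* The Poincaré inequality gives $\operatorname{sd}(g-f)\le\|\nabla g-\nabla f\|$. The lower bounds therefore also apply when a transport map is fitted as the gradient of a certified convex polynomial, as in [6, Section 5.2].

*Remark 2.3.* We have not optimized the constants or exponents, and the lower bounds say nothing about the small values of $n$ used in the experiments of [6]. We do not determine the exponent for $d=4$, remove the factor $\log\log n$ for $d=3$, or treat bounded-derivative constraints.

## 3 Sum of Squares Approximations of Convex Polynomials

Adding a constant preserves $\mathcal S_r$. It therefore suffices to find $g\in\mathcal S_r$ with $\operatorname{sd}(g-f)\le\epsilon\operatorname{sd}(f)$.

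### 3.1 Cubic Polynomials

We add a high-degree term that is negligible on $B$. The general idea goes back to Lasserre and Netzer [16]. Here the term is built from the Hessian of $f$.

Write $H_f(x)=A+M(x)$ with $M$ linear. By adding a vanishing multiple of $|x|^2$, we may assume $A\succ0$. Put

$$a=\|A\|_{\rm op},\qquad X=A^{-1/2}M(x)A^{-1/2},\qquad V=A^{-1/2}M(v)A^{-1/2}.$$

Convexity at $x$ and $-x$ gives $\|X\|_{\rm op}\le1$ for $x\in B$. Symmetry of third derivatives gives $M(x)v=M(v)x$, that is,

$$XA^{1/2}v=VA^{1/2}x. \tag{5}$$

Let $b(x)=\operatorname{tr}X^{2k}$, so that $0\le b\le n$ on $B$. Then

$$\frac{v^TH_b(x)v}{2k}=\sum_{j=0}^{2k-2}\operatorname{tr}(X^jVX^{2k-2-j}V)=\|X^{k-1}V\|_F^2+\frac12\sum_{j=0}^{k-2}\|X^j(XV+VX)X^{k-2-j}\|_F^2,$$

where the second equality is checked by diagonalizing $X$. By (5) and Lagrange's identity,

$$(x^TAx)\,\|X^{k-1}V\|_F^2-|X^kA^{1/2}v|^2$$

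is a sum of squares of polynomials linear in $v$. We also have $na-x^TAx=a\sum_i(1-x_i^2)+x^T(aI-A)x$. These three facts give

$$\frac{na}{2k}H_b-A^{1/2}X^{2k}A^{1/2}\in\mathcal Q_k. \tag{6}$$

For $\delta>0$, the polynomial $1+\delta+t+(1+\delta)^{1-2k}t^{2k}$ is nonnegative on $\mathbb R$, as one sees separately for $t\ge-1-\delta$ and $t<-1-\delta$. Hence it is a sum of squares. Substitute $t=X$, multiply on both sides by $A^{1/2}$, and use (6). This shows that

$$g=f+\frac\delta2x^TAx+(1+\delta)^{1-2k}\frac{na}{2k}\,b\ \in\ \mathcal S_k.$$

Up to a constant, $\frac12x^TAx$ is the even part of $f$. Thus

$$\operatorname{sd}(f)^2\ge\operatorname{sd}\big(\tfrac12x^TAx\big)^2=\frac1{45}\sum_iA_{ii}^2+\frac19\sum_{i<j}A_{ij}^2\ge\frac{a^2}{45}.$$

It follows that $\operatorname{sd}(g-f)\le\big(\delta+4n^2(1+\delta)^{1-2k}\big)\operatorname{sd}(f)$. Taking $\delta=\epsilon/2$ and $k=\lceil C\epsilon^{-1}\log(n/\epsilon)\rceil$ proves the upper bound on $r_3$. □

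### 3.2 Polynomials of Any Degree

We use a positive kernel, as in [7], and absorb the remainder through its Chebyshev coefficients, as in [10]. Our kernel must in addition map Hessians to Hessians and preserve $\mu$.

**Step 1: a convex perturbation of $f$.** Let $\delta=\epsilon/(4d)$, and let $U$ be uniform on $[-1,1]$. Define a random pair $(a,b)$, independent of $U$, as follows.

- With probability $1-\delta$, take $(a,b)=(1,0)$.
- With probability $\delta/2$, take $(a,b)$ uniform on $[0,\frac12]\times[-\frac12,\frac12]$. In this case $aU+b$ has a density $\pi\le1$.
- With probability $\delta/2$, take $a=0$ and give $b$ the density $1-\pi$ on $[-1,1]$.

Then $aU+b$ is uniform, and $t\mapsto at+b$ maps $[-1,1]$ into itself. With independent copies of this pair, set

$$g_0(x)=\mathbb E f(a_1x_1+b_1,\dots,a_nx_n+b_n).$$

The one-variable averaging operator is an $L^2$ contraction, preserves constants and means, and is within $2\delta$ of the identity. Its tensor power therefore respects the Hoeffding decomposition. Each Hoeffding component of $f$ involves at most $d$ variables, so $\|g_0-f\|\le2d\delta\operatorname{sd}(f)=\frac\epsilon2\operatorname{sd}(f)$.

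**Step 2: an analytic certificate.** Let $\mathbf m(y,z)$ be the vector of nonconstant monomials $y^jz^l$ with $j\le d$ and $l\le2$. For each $t\in[-1,1]$, the law of $(at+b,a)$ has an absolutely continuous component. No nonzero polynomial vanishes almost surely under this law. Hence $\bar{\mathbf m}(t)=\mathbb E\,\mathbf m(at+b,a)$ is interior to the convex hull of $\mathbf m([-1,1]\times[0,1])$.

By compactness, all the $\bar{\mathbf m}(t)$ are interior to the hull of finitely many points $\mathbf m(y_s,z_s)$, $s=1,\dots,J$. The mean map of the exponential family on these points is a real-analytic diffeomorphism onto the interior of their hull. We obtain positive functions $\pi_s$, analytic near $[-1,1]$, with

$$\sum_s\pi_s(t)=1,\qquad\sum_s\pi_s(t)\,\mathbf m(y_s,z_s)=\bar{\mathbf m}(t).$$

Applying these identities in each coordinate gives

$$H_{g_0}(x)=\sum_{\mathbf s\in\{1,\dots,J\}^n}h_{\mathbf s}(x)^2M_{\mathbf s},\qquad h_{\mathbf s}(x)=\prod_i\sqrt{\pi_{s_i}(x_i)},$$

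where $M_{\mathbf s}=\operatorname{diag}(z_{\mathbf s})H_f(y_{\mathbf s})\operatorname{diag}(z_{\mathbf s})\succeq0$.

**Step 3: truncation.** By analyticity, there are $R>1$ and $C_1$ such that the Chebyshev coefficients $\gamma_j$ of each $\sqrt{\pi_s}$ satisfy $\sum_j|\gamma_j|R^j\le C_1$. The numbers $J,R,C_1$ depend only on $d$ and $\epsilon$.

Let $\tilde h_{\mathbf s}$ be the Chebyshev expansion of $h_{\mathbf s}$ truncated at total degree $\kappa\ge d$. The $\ell_1$ norm of Chebyshev coefficients is submultiplicative, and that of $h_{\mathbf s}-\tilde h_{\mathbf s}$ is at most $C_1^nR^{-\kappa}$. Writing $\tau_\nu$ for products of Chebyshev polynomials, we get

$$H_{g_0}=\sum_{\mathbf s}\tilde h_{\mathbf s}^2M_{\mathbf s}+\sum_{\deg\tau_\nu\le2\kappa}\tau_\nu E_\nu,\qquad\eta:=\sum_\nu\|E_\nu\|_{\rm op}\le2(JC_1^2)^nR^{-\kappa}\max_B\|H_f\|_{\rm op}.$$

In one variable, $1-\tau_j^2$ is $1-t^2$ times a square. By telescoping, $1-\tau_\nu^2$ has a scalar certificate of the form (1). So does $2(1\pm\tau_\nu)=(1\pm\tau_\nu)^2+1-\tau_\nu^2$. Therefore

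$$\|E_\nu\|_{\rm op}I+\tau_\nu E_\nu=\frac12\sum_\pm(1\pm\tau_\nu)(\|E_\nu\|_{\rm op}I\pm E_\nu)\in\mathcal Q_{2\kappa},$$

and $g_0+\frac\eta2|x|^2\in\mathcal S_{2\kappa}$. Expanding $f$ in Legendre polynomials shows that $\max_B\|H_f\|_{\rm op}\le(2n)^{C_d}\operatorname{sd}(f)$. Thus $\kappa=C_{d,\epsilon}n$ makes $\eta n\le\epsilon\operatorname{sd}(f)$. This proves the remaining upper bounds in Theorem 2.1. □

## 4 Hard Instances and Tools

### 4.1 Random Convex Polynomials

Let $k\in\{3,4,5\}$. Integrating out a variable preserves $\mathcal S_r$ and contracts $L^2$ norms, so we may assume $n=kN$. Split the variables into blocks $V_1,\dots,V_k$ of size $N$. Let $\Delta$ be an integer with $\Delta_0\le\Delta\le N^{1/5}$, where $\Delta_0$ is a large absolute constant.

Draw $\Delta N$ independent *clauses*, each consisting of one uniform variable from each block. Delete every clause containing a variable that lies in more than $2\Delta$ clauses.

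When $k=3$, each pair of blocks carries a bipartite multigraph whose edges are the clauses. In this case, also delete every clause lying on a cycle of length at most $\log N/(2\log\Delta)$ in one of these three multigraphs.

Let $\mathcal C$ be the remaining family. With independent uniform signs $\xi_\sigma$, define

$$T(x)=\frac1{\sqrt\Delta}\sum_{\sigma\in\mathcal C}\xi_\sigma x_\sigma,\qquad x_\sigma=\prod_{j\in\sigma}x_j.$$

For a family $\mathcal A$ of sets, $\oplus\mathcal A$ denotes their symmetric difference.

**Lemma 4.1.** *There are absolute constants $c_1,L>0$ such that, with $K=\lfloor c_1N/\Delta^4\rfloor$, the following hold together with probability at least $0.9$.*

*(a) $|\mathcal C|\ge\Delta N/2$.*

*(b) Take any $b\le2K$ clauses and select at least three variables from each. Then at least $b/2$ variables are selected exactly once.*

*(c) $\|H_T(x)\|_{\rm op}\le L$ for all $x\in B$.*

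The proof is in Appendix A. By (b) the clauses are distinct, so $c\sqrt N\le\|T\|\le\sqrt N$. Our regression function is

$$f=|x|^2+T/L. \tag{7}$$

It satisfies $I\preceq H_f\preceq3I$ on $B$, and $\operatorname{sd}(f)$ is of order $\sqrt N$.

### 4.2 Pseudo-Expectations

Assume (b). An *admissible system* $\mathcal E$ in unknowns $u\in\{\pm1\}^n$ contains, for each clause $\sigma$, at most one equation $u_P=s$, with $P\subseteq\sigma$, $|P|\ge3$ and $s=\pm1$. Following [11, 18], define

$$\tilde{\mathbb E}_{\mathcal E}\,\phi=\sum_{\mathcal A\subseteq\mathcal E,\ |\mathcal A|\le K}\mathbb E_u\Big[\phi(u)\prod_{(P,s)\in\mathcal A}s\,u_P\Big], \tag{8}$$

where $\mathbb E_u$ is the uniform average. Call a map $x:\{\pm1\}^n\to B$ *coordinatewise* if $x_j$ depends only on $u_j$.

Part (i) below is due to [11, 18], and part (ii) is a version of the Jensen inequality of [12, 15]. We include the short proofs.

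**Lemma 4.2.** *(i) $\tilde{\mathbb E}_{\mathcal E}1=1$, and $\tilde{\mathbb E}_{\mathcal E}\phi^2\ge0$ whenever $\deg\phi\le K/8$.*

*(ii) If $G\in\mathcal S_r$, $r+2\le K/8$, and $x,z$ are coordinatewise, then*

$$\tilde{\mathbb E}_{\mathcal E}\big[G(x)-G(z)-\nabla G(z)^T(x-z)\big]\ge0. \tag{9}$$

*Proof.* (i) By (b), $|\oplus\mathcal A|\ge|\mathcal A|/2$ for subsystems of size at most $2K$. Hence a set $R$ equals $\oplus\mathcal A$ for at most one subsystem of size at most $K$, and that subsystem has size at most $2|R|$. The value $\tilde{\mathbb E}_{\mathcal E}u_R$ is the product of its signs, or zero if there is no such subsystem.

For sets of size at most $K/8$, write $R\sim R'$ if $R\oplus R'$ is so represented. The representing subsystems have size at most $K/2$. Thus $\sim$ is an equivalence relation and the signs are multiplicative. The matrix $(\tilde{\mathbb E}_{\mathcal E}u_Ru_{R'})$ is therefore block diagonal, with blocks of the form $ss^T$.

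(ii) With $v=x-z$, the expression in brackets is $\int_0^1(1-t)\,v^TH_G(z+tv)v\,dt$. Each $1-(z_j+tv_j)^2$ is a nonnegative function of one sign, so it is the square of an affine function of that sign. By (1), the integrand is a sum of squares of functions of degree at most $r+2$. □

Since $|\tilde{\mathbb E}_{\mathcal E}u_j|\le1$, the number $\tilde{\mathbb E}_{\mathcal E}x_j$ lies between the two values of $x_j$.

### 4.3 From Variance to Gradients

Inequality (9) involves gradients, whereas we only control the variance of the approximant. The next lemma bridges the two with no loss in $n$ or $r$.

Let $0<h\le\frac14$ and $\rho=1-h$. Define a random map $\varrho$ that acts independently on the coordinates. With probability $\frac12$, it replaces $x_j$ by $\rho x_j$. Otherwise, it replaces $x_j$ by a sample from the density $1-\frac1{2\rho}\mathbf 1_{[-\rho,\rho]}$ on $[-1,1]$. If $x\sim\mu$, then $\varrho(x)\sim\mu$. Hence $\Sigma_hg(x)=\mathbb Eg(\varrho(x))$ defines an $L^2$ contraction.

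**Lemma 4.3.** *If $g\in\mathcal S_r$, then $G=\Sigma_hg$ belongs to $\mathcal S_r$ and $\|\nabla G\|\le2\operatorname{sd}(g)/h$.*

The proof is in Appendix B.

## 5 Lower Bounds for $d=3$ and $d=4$

Let $k\in\{3,4\}$, and fix an instance satisfying Lemma 4.1. Put $\ell=\log N/(2\log\Delta)$ if $k=3$, and $\ell=K$ if $k=4$. Then

$$\oplus\mathcal A\not\subseteq V_i\qquad\text{for all }i\text{ and all }\mathcal A\subseteq\mathcal C\text{ with }1\le|\mathcal A|\le\ell. \tag{10}$$

For $k=4$, apply (b) to the three variables of each clause outside $V_i$. For $k=3$, a violating family would have only even degrees in the multigraph on the other two blocks, so it would contain a short cycle.

Let $\psi(t)=k\operatorname{sign}(t)\mathbf 1_{|t|\le1/k}$ and $T_\psi(x)=T(\psi(x_1),\dots,\psi(x_n))$.

**Proposition 5.1.** *If $G\in\mathcal S_r$ and $D=2r+4\le\min(K,\ell)/4$, then*

$$|\langle G,T_\psi\rangle|\le CD^{10}\Delta^{-1/2}\sqrt n\,\|\nabla G\|.$$

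*Proof.* Let $s,t\in[0,1]$. Form $\mathcal E$ by including each equation $u_\sigma=\xi_\sigma$ independently with probability $s$. Independently, draw $v\sim\mu$ and declare each coordinate *active* with probability $t$.

For $i=1,\dots,k$, define a coordinatewise map by

$$x^i_j=\begin{cases}v_j&j\text{ inactive},\\ |v_j|u_j&j\text{ active and }j\in V_i,\\ 0&\text{otherwise}.\end{cases}$$

Set $x=\frac1k\sum_ix^i$ and $\Gamma(s,t)=\mathbb E\,\tilde{\mathbb E}_{\mathcal E}G(x)-\mathbb E_\mu G$.

We first bound $\Gamma$. Averaging (9) over the pairs $(x^i,x)$ gives

$$\tilde{\mathbb E}_{\mathcal E}G(x)\le\frac1k\sum_i\tilde{\mathbb E}_{\mathcal E}G(x^i).$$

A subsystem contributes to $\tilde{\mathbb E}_{\mathcal E}G(x^i)$ only if $\oplus\mathcal A\subseteq V_i$ and $|\oplus\mathcal A|\le D$. The latter condition forces $|\mathcal A|\le2D$, so (10) leaves only the empty subsystem. Thus $\tilde{\mathbb E}_{\mathcal E}G(x^i)=\mathbb E_uG(x^i)$.

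For uniform $u$, the point $x^i$ is a uniform point with an independent set of coordinates replaced by zero. The ordinary Jensen inequality now gives $\Gamma\le0$. In the other direction, apply (9) with a constant $z$ and average over $z\sim\mu$. Together these give

$$-2\sqrt n\,\|\nabla G\|\le\Gamma(s,t)\le0. \tag{11}$$

Next, (8) gives

$$\Gamma(s,t)+\mathbb E_\mu G=\sum_{\mathcal A\subseteq\mathcal C,\ |\mathcal A|\le2D}s^{|\mathcal A|}\,\mathbb E\Big[G(x)\prod_{\sigma\in\mathcal A}\xi_\sigma u_\sigma\Big],$$

with $u$ uniform. This is a polynomial of degree at most $2D$ in $s$. It has degree at most $D$ in $t$, since each monomial of $G$ involves at most $D$ coordinates.

The term $\mathcal A=\{\sigma\}$ contributes only when all $k$ variables of $\sigma$ are active. In the coefficient of $st^k$, all other coordinates are therefore inactive. That coefficient is

$$\sum_\sigma\xi_\sigma\Big\langle G,\prod_{j\in\sigma}\psi(x_j)\Big\rangle=\sqrt\Delta\,\langle G,T_\psi\rangle.$$

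Markov's inequality states that $\max_{[0,1]}|q'|\le2(\deg q)^2\max_{[0,1]}|q|$ for a univariate polynomial $q$. Apply it once in $s$ and $k$ times in $t$, and use (11). □

*Proof of the lower bounds for $d=3,4$.* Take $k=d$ and $f$ as in (7). Suppose that $g\in\mathcal S_r$ and $\|g-f\|\le\epsilon_0\operatorname{sd}(f)$. Let $G=\Sigma_{1/4}g$.

We have $\Sigma_{1/4}T=(3/8)^kT$, while $\Sigma_{1/4}|x|^2$ is orthogonal to $T_\psi$. Moreover, $\langle T,T_\psi\rangle\ge cN$ and $\|T_\psi\|\le C\sqrt N$. For small $\epsilon_0$, it follows that $\langle G,T_\psi\rangle\ge cN$. Lemma 4.3 gives $\|\nabla G\|\le C\sqrt N$. By Proposition 5.1,

$$2r+4\ge c\min(K,\ell,\Delta^{1/20}).$$

Choose $\Delta=\lceil\log N\rceil^{20}$ for $k=3$, and $\Delta=\lfloor N^{1/5}\rfloor$ for $k=4$. □

## 6 The Linear Lower Bound for $d\ge5$

Let $k=5$. For a sufficiently large integer $q$ with $q^{50}\le N$, set

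$$\Delta=q^{10},\qquad\theta=\frac2q,\qquad\alpha=\sqrt\theta,\qquad\lambda=\frac\alpha{\sqrt\Delta},\qquad D=\Big\lfloor\frac N{\Delta^5}\Big\rfloor.$$

Then $K\ge c_1\Delta D/2\ge22D$.

**Proposition 6.1.** *There is an instance satisfying Lemma 4.1 such that*

$$|\langle G,T\rangle|\le C\alpha\sqrt N\,\|\nabla G\|\qquad\text{whenever }G\in\mathcal S_r\text{ and }2r+4\le D.$$

Divide $[-1,1]$ into $q$ cells of length $\theta$, and let $[t]$ be the center of the cell containing $t$. For vectors, $[y]$ is taken coordinatewise. We use the tilted distribution

$$\mu_W=\frac WZ\,\mu,\qquad W(y)=\prod_{\sigma\in\mathcal C}\big(1+\lambda\xi_\sigma[y]_\sigma\big),\qquad Z=\mathbb E_\mu W.$$

Sections 6.1 and 6.2 show that a displacement of size $\alpha^2$ per coordinate, driven by a pseudo-expectation, turns $\mu_W$ back into $\mu$. Section 6.3 shows that $\mu_W$ arises from $\mu$ by a true displacement of size $\alpha$ in an explicit direction. Inequality (9) then compares the two.

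### 6.1 A Five-Variable Identity

For $y\in[-1,1]$ and $u=\pm1$, let $x=y+\theta u$ if this point lies in $[-1,1]$, and let $x=y$ otherwise. When $y$ and $u$ are independent and uniform, $x$ is uniform. Almost every $x$ has exactly two preimages $(y,u)$, and they are equally likely. We label them by a sign $u'$.

Define

$$\zeta=u\,\gamma([y]),\qquad\eta=[y]-\zeta,\qquad\gamma(t)=\frac{1-\frac34\theta^2-t^2}{2\theta}.$$

Then $|\zeta|,|\eta|\le q/2$ and

$$\eta+\zeta=[y],\qquad\mathbb E[\zeta\mid y]=0,\qquad\mathbb E[\eta\mid x]=0. \tag{12}$$

To check the last equality, let $t=[x]$. In an interior cell, the two values of $\eta$ sum to $2t-\gamma(t-\theta)+\gamma(t+\theta)=0$. In the top cell, they sum to

$$2t-\theta-\gamma(t-\theta)-\gamma(t)=2(1-\theta)-\tfrac32(1-\theta)-\tfrac12(1-\theta)=0.$$

The bottom cell is symmetric.

Apply this construction in each coordinate, obtaining $x=x(y,u)\in B$. For a clause $\sigma$, put

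$$\beta_\sigma=\sum_{P\subseteq\sigma,\ |P|\ge3}\eta_P\,\zeta_{\sigma\setminus P}=[y]_\sigma-\sum_{P\subseteq\sigma,\ |P|\ge3}\zeta_P\,\eta_{\sigma\setminus P}. \tag{13}$$

The two expressions agree because each term of $\prod_{j\in\sigma}(\eta_j+\zeta_j)$ has either at least three factors $\eta$ or at least three factors $\zeta$, and never both. This is where degree five is needed. We have $|\beta_\sigma|\le q^5/2$, and (12) gives two descriptions of $\beta_\sigma$.

- **Given $x$**, it is a linear combination of monomials $u'_P$ with $P\subseteq\sigma$ and $|P|\ge3$.
- **Given $y$**, it equals $[y]_\sigma+\sum_{P\subseteq\sigma,\,|P|\ge3}b_{\sigma,P}(y)\,u_P$, with $\sum_P|b_{\sigma,P}(y)|\le q^5/2$.

### 6.2 Undoing the Tilt

Given $y$, set

$$c_{\sigma,P}=\frac{\lambda\xi_\sigma b_{\sigma,P}(y)}{1+\lambda\xi_\sigma[y]_\sigma}.$$

Then $\sum_P|c_{\sigma,P}|\le\alpha\le1$. Form a random admissible system $\mathcal E(y)$ by treating the clauses independently. Clause $\sigma$ contributes the equation $u_P=\operatorname{sign}c_{\sigma,P}$ with probability $|c_{\sigma,P}|$, and no equation with the remaining probability.

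Define

$$\Lambda(\phi)=\mathbb E_{y\sim\mu}\Big[W(y)\,\mathbb E_{\mathcal E(y)}\tilde{\mathbb E}_{\mathcal E(y)}\,\phi(x(y,u))\Big]. \tag{14}$$

Note that $\Lambda(1)=Z$. Averaging (8) over the system gives

$$\Lambda(\phi)=\sum_{\mathcal A\subseteq\mathcal C,\ |\mathcal A|\le K}\mathbb E_{y,u}\Big[\phi(x)\prod_{\sigma\in\mathcal A}\lambda\xi_\sigma(\beta_\sigma-[y]_\sigma)\prod_{\sigma\notin\mathcal A}(1+\lambda\xi_\sigma[y]_\sigma)\Big], \tag{15}$$

where $y$ and $u$ are now independent and uniform.

**Lemma 6.2.** *Outside an event of probability at most $0.01$, property (b) implies that*

$$|\Lambda(\phi)-\mathbb E_\mu\phi|\le\alpha^2\|\phi\|\qquad\text{for all polynomials }\phi\text{ of degree at most }D.$$

*Proof.* Fix clauses satisfying (b). Let $\phi$ be a product of Legendre polynomials with $\|\phi\|=1$ and degree at most $D$. It depends on a set $R$ of at most $D$ variables.

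**Step 1: localization.** A *pattern* is a family of clauses with at least three variables selected in each. Call it *closed* if every variable selected exactly once lies in $R$. Unions of closed patterns are closed. By (b), a closed pattern with at most $2K$ clauses has at most $2D$ clauses. Taking unions one at a time, we see that all closed patterns with at most $K$ clauses together involve a family $\mathcal H$ of at most $2D$ clauses. This family does not depend on the signs.

In (15), condition on $y$ and expand the factors $\beta_\sigma-[y]_\sigma$ in monomials $u_P$. Only closed patterns survive the average over $u$. We may thus restrict the sum to $\mathcal A\subseteq\mathcal H$, where the size constraint is vacuous. This gives

$$\Lambda(\phi)=\mathbb E_{y,u}\Big[\phi(x)\prod_{\sigma\in\mathcal H}(1+\lambda\xi_\sigma\beta_\sigma)\prod_{\sigma\notin\mathcal H}(1+\lambda\xi_\sigma[y]_\sigma)\Big]. \tag{16}$$

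**Step 2: expansion in the signs.** Write

$$\Lambda(\phi)=\sum_{\mathcal B\subseteq\mathcal C}\lambda^{|\mathcal B|}a_{\mathcal B}\prod_{\sigma\in\mathcal B}\xi_\sigma.$$

For $|\mathcal B|\le K$, formula (15) gives $a_{\mathcal B}=\mathbb E[\phi(x)\prod_{\sigma\in\mathcal B}\beta_\sigma]$. In particular, $a_\emptyset=\mathbb E_\mu\phi$. If $1\le|\mathcal B|\le K$, condition on $x$ and expand in $u'$. By (b), every term contains some $u'_j$ exactly once, so $a_{\mathcal B}=0$.

For $|\mathcal B|>K$, we use (16). It gives $|a_{\mathcal B}|\le(q^5)^{2D}=\Delta^D$. A variable outside $R$ and outside the clauses of $\mathcal H$ enters only through a power of the symmetric random variable $[y_j]$. Hence $a_{\mathcal B}=0$ unless $|\oplus\mathcal B|\le11D$. By orthogonality of the products of signs,

$$\mathbb E_\xi\big(\Lambda(\phi)-\mathbb E_\mu\phi\big)^2\le\Delta^{2D}\,\Xi,\qquad\Xi=\sum_{|\mathcal B|>K,\ |\oplus\mathcal B|\le11D}\lambda^{2|\mathcal B|}.$$

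We let the last sum run over families of drawn clauses, before any deletion.

**Step 3: counting.** A family of $b>K$ clauses in this sum has fewer than $b/2$ variables occurring exactly once. It therefore has at most $4b$ distinct variables. By (19) in Appendix A, a given family has this property with probability at most $(32b/N)^b$. Thus

$$\mathbb E\,\Xi\le\sum_{b>K}\Big(\frac{e\Delta N}b\cdot\frac{\alpha^2}\Delta\cdot\frac{32b}N\Big)^b=\sum_{b>K}(32e\alpha^2)^b\le2^{-K}.$$

There are $\binom{n+D}D\le\Delta^{6D}$ basis polynomials $\phi$. The probability that (b) holds and their squared errors sum to more than $\alpha^4$ is at most $\alpha^{-4}\Delta^{8D}2^{-K}$. This is below $0.01$ for large $q$, since $K\ge c_1\Delta D/2$. The Cauchy–Schwarz inequality finishes the proof. □

### 6.3 Transporting the Uniform Distribution to the Tilt

For $i\in V_1$, let $w_i=\partial T/\partial x_i$. This function depends only on variables outside $V_1$, and $T=\sum_{i\in V_1}x_iw_i$. Define a vector field by

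$$F_i(z)=\tfrac12(1-z_i^2)\,w_i(z)\quad(i\in V_1),\qquad F_j=0\quad(j\notin V_1).$$

Integration by parts gives, for every polynomial $G$,

$$\mathbb E_\mu[\nabla G^TF]=\langle G,T\rangle. \tag{17}$$

**Lemma 6.3.** *Outside an event of probability at most $0.02$, property (c) and the bound $Z\ge\frac12$ imply that there is a coupling of $z\sim\mu$ and $y\sim\mu_W$ with*

$$\mathbb E|y-z-\alpha F(z)|^2\le C\alpha^4N.$$

*Proof.* **Step 1: an explicit transport.** Let $\omega_i$ be $\alpha w_i$ clipped to $[-\frac12,\frac12]$, so that $|\omega_i-\alpha w_i|\le2\alpha^2w_i^2$. The function

$$U(y)=\prod_{i\in V_1}U_i(y),\qquad U_i(y)=1+y_i\omega_i(y),$$

is a probability density with respect to $\mu$. Let $\Phi:B\to B$ fix the coordinates outside $V_1$. For $i\in V_1$, let $\Phi_i(z)$ be the solution $t\in[-1,1]$ of

$$t-\tfrac12\omega_i(z)(1-t^2)=z_i.$$

The left side has derivative $1+\omega_it\ge\frac12$. Hence $\Phi$ is a bijection that carries $\mu$ to $U\mu$. By (c), it is $(2+L)$-Lipschitz. Since $|t-z_i|\le|\omega_i|/2$, we also have

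$$|\Phi_i(z)-z_i-\alpha F_i(z)|\le C\alpha^2w_i(z)^2. \tag{18}$$

**Step 2: comparing the densities.** Fix the clauses and a point $y$. Write $W=\prod_{i\in V_1}W_i$, where $W_i$ collects the at most $2\Delta$ clauses containing $i$. As functions of the signs, the pairs $(W_i,U_i)$ are independent. They satisfy $\mathbb E_\xi W_i=\mathbb E_\xi U_i=1$, and $\mathbb E_\xi w_i^4\le12$.

The difference $W_i-U_i$ is the sum of three terms:

- the part of $W_i$ of degree at least two in $\xi$, with second moment at most $e^{2\alpha^2}-1-2\alpha^2$;
- the rounding error $\lambda\sum_{\sigma\ni i}\xi_\sigma([y]_\sigma-y_\sigma)$, with second moment at most $C\alpha^2\theta^2$;
- the clipping error $y_i(\alpha w_i-\omega_i)$, with second moment at most $48\alpha^4$.

Since $U_i\ge\frac12$, we get

$$\mathbb E_\xi\frac{W_i^2}{U_i}=1+\mathbb E_\xi\frac{(W_i-U_i)^2}{U_i}\le1+C\alpha^4.$$

Multiply over $i$, integrate over $y$, and note that $\alpha^4N\ge1$. By Markov's inequality for probabilities, with probability at least $0.98$,

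$$\mathbb E_\mu[W^2/U]\le e^{C\alpha^4N}\qquad\text{and}\qquad\sum_{i\in V_1}\mathbb E_\mu w_i^4\le CN.$$

If $Z\ge\frac12$, Jensen's inequality then bounds the relative entropy:

$$\operatorname{KL}(\mu_W\,|\,U\mu)\le\log\mathbb E_\mu\big[W^2/(Z^2U)\big]\le C\alpha^4N.$$

**Step 3: coupling.** Talagrand's inequality [19] states that any law $\nu$ can be coupled with the standard Gaussian law so that the mean squared distance is at most twice their relative entropy. The same holds with $\mu$ in place of the Gaussian, because $\mu$ is its image under a one-to-one $1$-Lipschitz map.

Apply this to the law of $\Phi^{-1}(y)$ for $y\sim\mu_W$. Its relative entropy with respect to $\mu$ equals $\operatorname{KL}(\mu_W\,|\,U\mu)$. As $\Phi$ is Lipschitz, we obtain a coupling with $\mathbb E|y-\Phi(z)|^2\le C\alpha^4N$. Combining this with (18) proves the lemma. □

### 6.4 Proofs of Proposition 6.1 and Theorem 2.2

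*Proof of Proposition 6.1.* With positive probability, the conclusions of Lemmas 4.1, 6.2 and 6.3 hold for both $\xi$ and $-\xi$. Here the bound $Z\ge\frac12$ comes from Lemma 6.2 with $\phi=1$. Fix such an instance, and assume without loss of generality that $\mathbb E_\mu G=0$.

Let $(z,y)$ be coupled as in Lemma 6.3, and put

$$\bar x(y)=\mathbb E_{\mathcal E(y)}\tilde{\mathbb E}_{\mathcal E(y)}\,x(y,u).$$

Each coordinate of $\bar x(y)-y$ is at most $\theta=\alpha^2$ in absolute value. For fixed $y$ and $z$, inequality (9) gives

$$\mathbb E_{\mathcal E(y)}\tilde{\mathbb E}_{\mathcal E(y)}G(x(y,u))\ge G(z)+\nabla G(z)^T(\bar x(y)-z).$$

Average over the coupling, and use (14), (17) and the Cauchy–Schwarz inequality. This yields

$$\frac{\Lambda(G)}Z\ge\alpha\langle G,T\rangle-C\alpha^2\sqrt N\,\|\nabla G\|.$$

By Lemma 6.2 and the Poincaré inequality, the left side is at most $2\alpha^2\|G\|\le2\alpha^2\|\nabla G\|$. Dividing by $\alpha$ bounds $\langle G,T\rangle$ from above. The same argument with $-\xi$ bounds it from below. □

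*Proof of Theorem 2.2.* Let $q$ be the largest integer with $q^{50}(2r+4)\le N$. It is large enough when $r\le cn$. Take $T$ from Proposition 6.1 and set $p=T/L$.

Let $g\in\mathcal S_r$ and $G=\Sigma_hg$. Let $T_h$ be obtained from $T$ by replacing each $x_j$ with $x_j\mathbf 1_{|x_j|\le\rho}$. A change of variables in each clause gives

$$\langle G,T\rangle=(2\rho^2)^{-5}\langle g,T_h\rangle.$$

The function $T-T_h$ has mean zero. Its terms are orthogonal across clauses, so $\|T-T_h\|\le C\sqrt{hN}$. Proposition 6.1 and Lemma 4.3 now give

$$|\langle g,T\rangle|\le C\Big(\frac\alpha h+\sqrt h\Big)\sqrt N\operatorname{sd}(g).$$

With $h=\alpha^{2/3}$, the factor in parentheses is at most $Cq^{-1/6}\le C(r/n)^{1/300}$. This proves (3).

For (4), it suffices to consider $g\in\mathcal S_r$ with $\|f-g\|\le\|p\|$. Such a $g$ has $\operatorname{sd}(g)\le C\|p\|$. Since $\langle f,p\rangle=\|p\|^2$,

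$$\|f-g\|\ge\frac{\langle f-g,p\rangle}{\|p\|}\ge\big(1-C(r/n)^{1/300}\big)\|p\|.\qquad\square$$

## A Proof of Lemma 4.1

We show that each property fails with probability at most $0.03$ when $\Delta_0$, and hence $N$, is large.

**(a)** By the Chernoff bound, a clause is deleted for high degree with probability at most $5e^{-\Delta/3}$. For $k=3$, each multigraph has at most $\Delta^b$ cycles of length $b$ in expectation. The short cycles therefore contain at most $3\sqrt N\log^2N$ clauses in expectation. Markov's inequality gives (a).

**(b)** Reveal the variables of $b$ given clauses one at a time. Call an entry a *repeat* if its variable has already appeared. Each entry is a repeat with conditional probability at most $b/N$, and there are at most $5b$ entries. Hence

$$\mathbb P(\text{at least }j\text{ repeats})\le32^b(b/N)^j. \tag{19}$$

The probability that some family of $b\le2K$ clauses has at least $5b/4$ repeats is thus at most

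$$\sum_{b=1}^{2K}\big(32e\Delta(b/N)^{1/4}\big)^b,$$

which is below $0.01$ for small $c_1$.

Outside this event, any selection of at least $3b$ entries from $b$ clauses has fewer than $5b/4$ repeats. Fewer than $5b/2$ of the selected entries then share their variable with another selected entry. At least $b/2$ variables are selected exactly once.

**(c)** We use the method of Kahn and Szemerédi [9], whose deterministic part is as follows.

**Lemma A.1** ([9]; see [5, Section 6]). *Let $A$ be a symmetric nonnegative $n\times n$ matrix with row sums at most $\Delta'$. Let $\delta=\kappa_0\Delta'/n$ and $\kappa_1>1$. For nonempty $U,V\subseteq\{1,\dots,n\}$, put $a=\sum_{j\in U,l\in V}A_{jl}$ and $t=\max(|U|,|V|)$. Suppose that every such pair satisfies*

$$a\le\kappa_1\delta|U||V|\qquad\text{or}\qquad a\log\frac a{\delta|U||V|}\le\kappa_2\,t\log\frac{en}t.$$

*Then every unit vector $v$ satisfies*

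$$\sum_{|v_jv_l|>\sqrt{\Delta'}/n}A_{jl}|v_jv_l|\le C(\kappa_0,\kappa_1,\kappa_2)\sqrt{\Delta'}.$$

For $j\ne l$, let $A_{jl}$ count the drawn clauses containing both $j$ and $l$, and set $A_{jj}=0$. Then $\mathbb EA_{jl}\le\delta:=\Delta/N$. For weights $\omega_{jl}\in[0,1]$, the variable $Y=\sum A_{jl}\omega_{jl}$ is a sum of independent terms in $[0,20]$. The Chernoff bound gives

$$\mathbb P(Y\ge y)\le(e\,\mathbb EY/y)^{y/20}. \tag{20}$$

Since $H_T$ is affine in each coordinate, it suffices to bound $|v^TH_T(x)v|$ for $x\in\{\pm1\}^n$ and for $v$ in a $\frac14$-net of the sphere of size at most $9^n$. Call a pair $(j,l)$ *light* if $|v_jv_l|\le\sqrt\Delta/N$, and *heavy* otherwise.

For the light pairs, apply (20) with $\omega_{jl}=N^2v_j^2v_l^2/\Delta$, for which $\mathbb EY\le N$. With probability at least $0.99$, every $v$ in the net satisfies

$$\sum_{\rm light}A_{jl}v_j^2v_l^2\le C\Delta/N.$$

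Given the clauses, the light part of $v^TH_T(x)v$ then has the form $\sum_\sigma\xi_\sigma t_\sigma$ with $\sum_\sigma t_\sigma^2\le C/N$. Hoeffding's inequality and a union bound over $18^n$ pairs $(x,v)$ bound it by an absolute constant, with probability at least $0.99$.

For the heavy pairs, take $\kappa_1=e^2$ and $\kappa_2=200$. By (20), a given pair $(U,V)$ violates the hypothesis of Lemma A.1 with probability at most $(en/t)^{-5t}$. There are at most $(en/t)^{2t}$ pairs for each $t$. The hypothesis therefore holds for all pairs with probability at least $0.99$, and it survives the deletion of clauses.

After deletion, the row sums are at most $\Delta'=8\Delta$. Since $\sqrt{\Delta'}/n\le\sqrt\Delta/N$, Lemma A.1 bounds the heavy part of $v^TH_T(x)v$ by an absolute constant. □

## B Proof of Lemma 4.3

For a fixed outcome of $\varrho$, the Hessian of $g\circ\varrho$ is $JH_g(\varrho(x))J$ for a constant diagonal matrix $J$. Each multiplier $1-x_j^2$ in (1) becomes either a nonnegative constant or $(1-\rho^2)+\rho^2(1-x_j^2)$. Thus $g\circ\varrho\in\mathcal S_r$, and averaging gives $G\in\mathcal S_r$. Moreover, $G$ is convex on $[-1-h,1+h]^n$, because $\rho(1+h)\le1$.

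The operator $\Sigma_h$ is the tensor power of a one-variable operator $s$ that preserves means and satisfies $s\phi(t)=\frac12\phi(\rho t)+\text{const}$. For $\phi$ of mean zero,

$$\|s\phi\|^2\le\frac1{4\rho}\|\phi\|^2\le\frac13\|\phi\|^2,\qquad\|s\phi(\cdot\pm h)-s\phi\|^2\le\frac1\rho\|\phi\|^2\le\frac43\|\phi\|^2.$$

Let $g=\sum_Rg_R$ be the Hoeffding decomposition, so that $g_R$ depends on the variables in $R$ and has mean zero in each of them. Write $D_j^\pm G(x)=G(x\pm he_j)-G(x)$.

The function $D_j^\pm\Sigma_hg_R$ vanishes unless $j\in R$. It has mean zero in each variable of $R\setminus\{j\}$, so these functions are orthogonal for distinct $R\ni j$. For either choice of sign, it follows that

$$\sum_j\|D_j^\pm G\|^2\le\frac43\sum_{R\ne\emptyset}|R|\,3^{1-|R|}\|g_R\|^2\le\frac43\operatorname{sd}(g)^2.$$

By convexity, $-D_j^-G\le h\,\partial G/\partial x_j\le D_j^+G$ on $B$. Hence $\|\nabla G\|^2\le\frac8{3h^2}\operatorname{sd}(g)^2$. □
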